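# Rigidity: a converse to the extrapolation principle for regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `progression` method extrapolates a regression function by assuming that the conditional median is asymptotically linear on Laplace margins. This assumption has been verified in several additive noise models. We ask which models satisfy it, and answer the question to first order for all slopes strictly between zero and one, with no condition on the noise distribution. For one predictor, the slope and the laws of the noise and the predictor determine the regression function asymptotically. For several independent predictors with slopes $a_j$, an integral test on the noise separates two cases. Either the noise again determines all regression functions, or, apart from a lattice exception, the response has a Weibull-type tail whose index $\tau$ solves $\sum_j a_j^{1/(\tau-1)}=1$. In the second case, regular variation is a consequence of the principle and the tail index can be read from the copula. We also show that all slopes occur, prove a converse to the classical results on light-tailed convolutions, and obtain an approximation with no extrapolation limit.

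## 1. Introduction

Predictions outside the range of the training data rest on assumptions that cannot be checked there, so it is important to know how much these assumptions say. Buriticá and Engelke (2024) transform a predictor $X$ and a response $Y$ to Laplace variables $X^*$ and $Y^*$ and assume that

$$
\operatorname{median}(Y^*\mid X^*=x^*)=ax^*+b(x^*)^\beta+r(x^*),\qquad x^*\to\infty, \tag{1}
$$

where $\beta<1$ and the remainder is $o(1)$ or $O(\log x^*)$. Their `progression` method combines (1) with generalized Pareto approximations of the margins.

In the model $Y=f(X)+\varepsilon$, they obtain $a=1$ for large classes of functions $f$. Their examples with $0<a<1$ are much more special: $f$ is a power, the predictor and the noise have Weibull-like densities, and the three exponents are matched. It is natural to wonder whether this merely reflects the difficulty of light-tailed convolutions. *Which regression functions satisfy (1) with $0<a<1$?*

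We show that there is essentially one for each noise distribution. Let $h$ be the quantile function of the noise on the Laplace scale. Then $f(x)$ must behave like $V(ax^*)$, where

$$
V(t)=\sup\Big\{\sum_{k=0}^n h(c_k):\ n\ge0,\ c_k\ge1,\ \sum_{k=0}^n a^{-k}c_k\le t\Big\}.
$$

The reason is a feedback. The principle expresses the quantiles of the signal through less extreme quantiles of the response, and these are in turn generated by signal and noise. Iterating eliminates the signal.

If $Y$ is a sum of several independent effects and the principle holds for each predictor, then the feedback branches, and it can sustain a tail without help from the noise. We determine exactly when this happens and which tails result. For example, with normal predictors and normal noise, the regression functions must grow

- linearly if the slopes sum to less than one;
- like $x\sqrt{\log x}$ if they sum to one;
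- like a specific power between $x$ and $x^2$ if they sum to more than one.

Section 2 introduces the objects in which the answer is expressed. Section 3 contains the main results, Section 4 evaluates them in concrete models, and Section 5 draws consequences for extrapolation. The proofs are in the appendix.

### 1.1. Related work

Tail asymptotics for light-tailed sums go back to Rootzén (1987) and Balkema, Klüppelberg and Resnick (1993); see also Asmussen et al. (2017). These papers assume that the summands have Weibull-like or suitably smooth log-concave tails and compute the tail of the sum. The result closest to ours, Proposition 3 of Buriticá and Engelke (2024), uses this theory to verify (1). We reverse the implication.

Existing converse theorems for convolutions concern other regimes. Foss and Korshunov (2007) and the Mercerian theorems in Bingham, Goldie and Teugels (1987, Chapter 5) start from a convergent ratio, which for tail probabilities corresponds to $a=1$. Jacobsen et al. (2009) deduce regular variation of an input from that of the output. In our setting the ratio of the tails diverges, and no tail is assumed to be regular.

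The principle (1) is modeled on Heffernan and Tawn (2004). Keef, Papastathopoulos and Tawn (2013) and Tendijck, Tawn and Jonathan (2023, Proposition 3) derive inequality constraints on the parameters of that model. With additive structure, we find that the constraints determine the tail. This resembles the characterizations of normal and stable laws by linear regression in Kagan, Linnik and Rao (1973).

Our proofs lead to an approximate version of a recursion with minimization. Fredman and Knuth (1974) and Pippenger (1993) study exact recursions of this kind on the integers. The equation for the exponent, the counting of words and the distinction between rational and irrational ratios all appear in their work. Here the recursion has unbounded errors, no convexity is available, and an arbitrary noise term takes part in the optimization. We recover concavity by the Shapley–Folkman argument (Starr, 1969) and then apply the theorem of Choquet and Deny (1960).

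The split into a forced and a free solution is familiar from inhomogeneous smoothing transforms (Alsmeyer and Meiners, 2012). For one predictor, Weibull noise and integer $1/a$, the optimization defining $V$ occurs in the lower deviations of branching random walks (Chen and He, 2020, Theorem 1.3).

## 2. Preliminaries: sums on the Laplace scale

### 2.1. Quantiles of independent sums

Let $F_L$ be the Laplace distribution function, so that $\bar F_L(t)=e^{-t}/2$ for $t\ge0$, and let $Q_L$ be its inverse. For a random variable $Z$ with left-continuous quantile function $Q_Z$, put $q_Z=Q_Z\circ F_L$. The median of $Z$ is $q_Z(0)$. We write $RV(\zeta)$ for the functions that are regularly varying at infinity with index $\zeta$, and

$$
(g_1\oplus\dots\oplus g_d)(t)=\sup\Big\{\sum_j g_j(u_j):\ u_j\ge0,\ \sum_j u_j\le t\Big\}.
$$

The following is an elementary form of the Laplace method.

**Lemma 1.** *Let $Z=\sum_{j=1}^d g_j(E_j)$, where the $E_j$ are independent Laplace variables and the $g_j$ are measurable. Put $\underline g_j(u)=\inf_{v\ge u}g_j(v)$ and $\bar g_j(u)=\sup_{v\le u}g_j(v)$. For all large $t$,*

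$$
(\underline g_1\oplus\dots\oplus\underline g_d)(t-d)\le q_Z(t)\le(\bar g_1\oplus\dots\oplus\bar g_d)(t+d\log t).
$$

Arbitrary quantile functions may jump or grow very fast. We therefore write $g_1\simeq g_2$ if, for every $\delta\in(0,1)$ and all large $t$,

$$
(1-\delta)\,g_2((1-\delta)t)\le g_1(t)\le(1+\delta)\,g_2((1+\delta)t).
$$

If $g_2$ is regularly varying, or positive, increasing and concave, this is ordinary equivalence $g_1\sim g_2$.

### 2.2. Free and forced profiles

Fix slopes $a_1,\dots,a_p\in(0,1)$. Define $\kappa\ge0$ and $\theta\in[0,1)$ by

$$
\sum_{j=1}^p a_j^\kappa=1,\qquad \theta=\frac{\kappa}{1+\kappa}. \tag{2}
$$

Thus $\kappa=\theta=0$ if and only if $p=1$. Put $r_j=a_j^{1+\kappa}$, so that $r_j^\theta=a_j^\kappa$. The slopes are *non-lattice* if some ratio $\log a_i/\log a_j$ is irrational.

For $p\ge2$, let $\mathcal W$ be the class of continuous, concave, non-decreasing functions $w$ on $[0,\infty)$ with $w(0)=0$ and

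$$
w(r_jt)=r_j^\theta w(t),\qquad t\ge0,\quad j=1,\dots,p.
$$

We call these *free profiles*. For non-lattice slopes, the $r_j$ generate a dense subgroup of $(0,\infty)$, and hence $\mathcal W=\{ct^\theta:c\ge0\}$. Define $T_0w=w(a_1\,\cdot)\oplus\dots\oplus w(a_p\,\cdot)$.

**Lemma 2.** *Let $p\ge2$, and let $w:[0,\infty)\to[0,\infty)$ be non-decreasing with $w(0+)=0$. Then $T_0w=w$ if and only if $w\in\mathcal W$.*

Now let $h$ be non-decreasing on $[0,\infty)$ with $h(0)=0$. For a word $v=j_1\cdots j_n$ in the letters $1,\dots,p$, put $a_v=a_{j_1}\cdots a_{j_n}$, with $a_\emptyset=1$. The *forced profile* is

$$
V(t)=\sup\Big\{\sum_{v\in A}h(c_v):\ A\text{ a finite set of words},\ c_v\ge1,\ \sum_{v\in A}\frac{c_v}{a_v}\le t\Big\}. \tag{3}
$$

Its size relative to the free profiles is decided by the integral

$$
I=\int_1^\infty\{h(t)/t\}^{1+\kappa}\,dt .
$$

**Lemma 3.** *If $I=\infty$, then $V(t)/t^\theta\to\infty$. If $I<\infty$, then $V(t)=O(t^\theta)$ and $h(t)=o(t^\theta)$.*

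## 3. Rigidity of the extrapolation principle

### 3.1. Modeling assumption

We consider the additive model

$$
Y=f_1(X_1)+\dots+f_p(X_p)+\varepsilon,\qquad p\ge1, \tag{4}
$$

under the following standing conventions.

- The variables $X_1,\dots,X_p,\varepsilon$ are independent. The noise has median zero and is otherwise arbitrary.
- The $X_j$ and $Y$ have continuous distribution functions with infinite upper endpoints, and each $F_{X_j}$ is eventually strictly increasing.
- Each $f_j$ is measurable and bounded above on every half-line $(-\infty,x]$.

The last convention says that large effects come from large predictor values. It holds for increasing functions, and for continuous functions once the predictor is restricted to values above its median.

From now on, $q=q_Y$ and $h=q_\varepsilon$. For a value $x$ of the $j$th predictor, write $x^*=Q_L\circ F_{X_j}(x)$. We have

$$
m_j(x)=\operatorname{median}(Y\mid X_j=x)=f_j(x)+\mu_j,
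$$

where $\mu_j$ is the median of $Y-f_j(X_j)$. Put $\mu=\sum_j\mu_j$, which is zero if $p=1$. With $s_j=m_j\circ q_{X_j}$, the conditional median on Laplace margins is $m_j^*=Q_L\circ F_Y\circ s_j$.

**Assumption 1.** There are $a_1,\dots,a_p\in(0,1)$ and $\beta\in(0,1)$ such that $m_j^*(t)=a_jt+O(t^\beta)$ as $t\to\infty$, for every $j$.

This holds whenever each pair $(X_j,Y)$ satisfies (1) with slope in $(0,1)$, under either version of the remainder. It makes $q$ an approximate fixed point of the operator

$$
Tg=h\oplus g(a_1\,\cdot)\oplus\dots\oplus g(a_p\,\cdot).
$$

**Lemma 4.** *Under Assumption 1 there is $K>0$ such that, with $\psi(t)=t+Kt^\beta$,*

$$
q(t)+\mu\le Tq(\psi(t))\quad\text{for all large }t, \tag{5}
$$

$$
Tq(t)\le q(\psi(t))+\mu\quad\text{for all }t\ge1. \tag{6}
$$

*If only $m_j^*(t)/t\to a_j\in(0,1)$ for every $j$, then for each $\delta>0$ both inequalities hold for large $t$ with $\psi(t)=(1+\delta)t$.*

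### 3.2. Main results

The first theorem describes every model that satisfies the assumption.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $\delta\in(0,1)$ there is $C$ such that, for all large $t$,*

$$
V((1-\delta)t)-Ct^\theta\le q(t)\le V((1+\delta)t)+Ct^\theta. \tag{7}
$$

*(i) If $I=\infty$, which is always the case for $p=1$, then*

$$
q\simeq V,\qquad f_j(x)\simeq V(a_jx^*)\quad\text{as functions of }x^*.
$$

*(ii) If $I<\infty$, then there is a non-zero $w\in\mathcal W$ with $q\sim w$ and $f_j(x)\sim w(a_jx^*)$. In particular, for non-lattice slopes there is $c\in(0,\infty)$ such that*

$$
-\log\mathbb P(Y>y)\sim(y/c)^{1/\theta},\qquad f_j(x)\sim c\,(a_jx^*)^\theta .
$$

Given the slopes and the laws of the noise and the predictors, no first-order freedom remains in case (i). In case (ii) with non-lattice slopes, a single constant remains. No domain of attraction condition is assumed.

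**Remark 1.** In both cases $\liminf q(t)/t^\theta>0$. The slopes therefore bound the tail of the response from below, whatever the noise. For instance, a sub-Gaussian response requires $\theta\le1/2$, that is, $\sum_j a_j\le1$.

The next result shows that the principle can hold exactly, with any slopes and any second-order terms.

**Theorem 2.** *Let the laws of the predictors be given, and let $F_\varepsilon$ be continuous and strictly increasing on $\mathbb R$. For any $a_j\in(0,1)$, $b_j\in\mathbb R$ and $\beta_j\in[0,1)$, there are non-decreasing functions $f_1,\dots,f_p$ such that $m_j^*(t)=a_jt+b_jt^{\beta_j}$ for every $j$ and all large $t$.*

Without a rate of convergence, the principle still forces regular variation. Call the noise *negligible* if, for every $\delta>0$, we have $h(t)\le q(\delta t)$ for large $t$. This holds if $\log\mathbb P(\varepsilon>y)/\log\mathbb P(Y>y)\to\infty$, and in particular if $\varepsilon=0$.

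**Theorem 3.** *Let $p\ge2$.*

*(a) Suppose that $m_j^*(t)/t\to a_j\in(0,1)$ for every $j$, that the slopes are non-lattice, and that the noise is negligible. Then $q\in RV(\theta)$ and $f_j(x)\sim a_j^\theta q(x^*)$.*

*(b) Conversely, suppose that $f_j(x)\sim c_jg(x^*)$ and $h=o(g)$, where $c_j>0$, $g\in RV(\zeta)$ and $0<\zeta<1$. Then $m_j^*(t)/t$ has a limit $a_j\in(0,1)$ for every $j$, the noise is negligible, and $\theta=\zeta$.*

Part (b) is the classical direction. Part (a) gives a statement about convolutions that does not refer to regression.

**Corollary 1.** *Let $Z_1,\dots,Z_p$ be independent, continuously distributed and unbounded above. Suppose that*

$$
\log\mathbb P(Z_1+\dots+Z_p>y)\sim a_j\log\mathbb P(Z_j>y),\qquad j=1,\dots,p,
$$

*with non-lattice $a_j\in(0,1)$. Then each function $-\log\mathbb P(Z_j>y)$ is regularly varying, and the common index $\tau>1$ solves $\sum_j a_j^{1/(\tau-1)}=1$.*

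Example 2 below shows that the non-lattice condition cannot be dropped for any lattice vector of slopes.

## 4. Models

### 4.1. Models determined by the noise

For noise with a Weibull-type tail, the forced profile is explicit.

**Proposition 1.** *In each of the following cases $I=\infty$, and Assumption 1 implies $q\sim V$ and $f_j(x)\sim V(a_jx^*)$.*

*(a) If $h\in RV(\zeta)$ with $\theta<\zeta<1$, then $V(t)\sim\big(1-\sum_j a_j^{\zeta/(1-\zeta)}\big)^{-(1-\zeta)}h(t)$.*

*(b) If $h\in RV(\zeta)$ with $\zeta\ge1$, then $V\sim h$.*

*(c) If $p\ge2$ and $h(t)\sim\sigma t^\theta$ with $\sigma>0$, then*

$$
V(t)\sim\sigma t^\theta\Big\{\frac{(1-\theta)\log t}{H}\Big\}^{1-\theta},\qquad H=\sum_j a_j^\kappa\log(1/a_j).
$$

**Example 1 (Bounded noise).** Let $p=1$, and let the noise have upper endpoint $\omega\in(0,\infty)$. A set $A$ in (3) has at most $1+\log t/\log(1/a)$ elements. Taking all $c_v$ equal to a large constant attains this number up to a bounded term. Hence Assumption 1 forces $f(x)\sim\omega\log x^*/\log(1/a)$.

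### 4.2. Models with a free profile

For sufficiently light noise, every profile allowed by Theorem 1(ii) occurs.

**Example 2.** Let $p\ge2$ and $0\ne w\in\mathcal W$. Take predictors with full support, symmetric noise with $h(t)=O(t^\zeta)$ for some $0\le\zeta<\theta$, and $f_j(x)=\operatorname{sign}(x^*)\,w(a_j|x^*|)$. By symmetry all $\mu_j$ vanish. Lemmas 1 and 2 give

$$
w(t-p-1)\le q(t)\le w(t+(p+1)\log t)+O(t^\zeta).
$$

By concavity and scaling, the one-sided derivatives of $w$ are of order $t^{\theta-1}$. Assumption 1 therefore holds with $\beta=1-\theta+\zeta$.

For lattice slopes, all $r_j$ are integer powers of some $r\in(0,1)$. Then $w(t)=t^\theta\{1+\eta\sin(2\pi\log t/\log r)\}$ belongs to $\mathcal W$ for small $\eta>0$, and it is not regularly varying.

### 4.3. Gaussian predictors and noise

**Proposition 2.** *Let the predictors be standard normal, let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and suppose that Assumption 1 holds. As $x\to\infty$,*

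$$
f_j(x)\sim\begin{cases}
\sigma x\sqrt{a_j/(1-\sum_i a_i)}, & \text{if }\sum_i a_i<1,\\[2pt]
\sigma x\sqrt{a_j\log x/H}, & \text{if }\sum_i a_i=1,\\[2pt]
c\,a_j^\theta x^{2\theta}, & \text{if }\sum_i a_i>1\text{ and the slopes are non-lattice},
\end{cases}
$$

*where $H=\sum_i a_i\log(1/a_i)$ and $c>0$ does not depend on $j$. If $p=1$ and $\beta<1/2$, then*

$$
f(x)=\sigma x\sqrt{a/(1-a)}+O(1). \tag{8}
$$

The implementation of `progression` fits a straight line on the Laplace scale. By (8), for a Gaussian predictor and Gaussian noise, such a line with slope in $(0,1)$ can be asymptotically correct only if $f$ eventually stays within a bounded distance of a straight line on the original scale.

### 4.4. Pre-additive noise models

Let $Y=g(X+\eta)$ as in Shen and Meinshausen (2025), with $g$ continuous and strictly increasing and $\eta$ of median zero. The pairs $(X,Y)$ and $(X,X+\eta)$ agree on Laplace margins. Theorem 1 shows that a slope $a\in(0,1)$ in (1) forces $q_X(t)\simeq V(at)$, with $V$ built from $\eta$. The principle thus leaves $g$ free and prescribes the tail of the predictor.

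## 5. Consequences for extrapolation

Since the principle determines the tail of the response, a separate model for that tail can be dispensed with. Let $u$ be a threshold on the Laplace scale and define

$$
\hat m_{j,u}(x)=q(u)\,(a_jx^*/u)^{\xi}.
$$

We compare this with the `progression` approximation $\tilde m_{j,u}(x)=\tilde q_u\{a_jx^*+b(x^*)^{\beta_0}\}$, where $b\in\mathbb R$ and $\beta_0\in[0,1)$ are fixed. Here $\tilde q_u=q$ up to $u$, and above $u$ it is the generalized Pareto quantile

$$
\tilde q_u(t)=q(u)+\sigma_u\{e^{\gamma(t-u)}-1\}/\gamma,\qquad \sigma_u>0,\quad\gamma\ge0,
$$

read as a limit for $\gamma=0$.

**Corollary 2.** *Suppose that Assumption 1 holds. Assume either that $I<\infty$ and the slopes are non-lattice, and put $\xi=\theta$; or that $h(t)\sim\sigma t^\xi$ with $\sigma>0$ and $\theta<\xi<1$. Then*

$$
\lim_{u\to\infty}\ \sup_{x^*\ge u}\Big|\frac{\hat m_{j,u}(x)}{m_j(x)}-1\Big|=0 .
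$$

*In contrast, for every $\lambda>1/a_j$ and every choice of the generalized Pareto parameters,*

$$
\liminf_{u\to\infty}\ \sup_{u\le x^*\le\lambda u}\Big|\frac{\tilde m_{j,u}(x)}{m_j(x)}-1\Big|>0 .
$$

In the first case, the slopes and one quantile of $Y$ suffice to extrapolate over the whole half-line. The statement is at the population level and uses the exact value of $x^*$, so test points are specified by their return periods. We do not analyze estimation error.

Our results do not cover dependent predictors or the slopes $0$ and $1$. For slope $1$ there can be no such rigidity, as the large classes in Propositions 1 and 2 of Buriticá and Engelke (2024) show.

## Appendix A. Proofs for Section 2

Throughout the appendix, $\bar a=\max_j a_j$ and $\underline a=\min_j a_j$. The constant $C$ may change from line to line.

### A.1. Proof of Lemma 1

On the event $\sum_jE_j^+\le t+d\log t$, the variable $Z$ is at most the stated upper bound. By comparison with a gamma variable, the complementary event has probability $O(e^{-t}/t)$, which is below $e^{-t}/2$ for large $t$.

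For the lower bound, let $u_j\ge0$ with $\sum_j u_j\le t-d$. The event that $E_j\ge u_j$ for all $j$ has probability at least $2^{-d}e^{d-t}>e^{-t}/2$. On this event $Z\ge\sum_j\underline g_j(u_j)$, so $q_Z(t)\ge\sum_j\underline g_j(u_j)$. ∎

### A.2. Proof of Lemma 2

Let $w\in\mathcal W$, and let $\lambda\ge0$ be a supergradient of $w$ at $t>0$. By scaling, $\lambda/a_j$ is a supergradient at $r_jt$. Hence

$$
w(a_ju_j)\le a_j^\kappa w(t)+\lambda(u_j-a_j^\kappa t),
$$

with equality at $u_j=a_j^\kappa t$. Summing over $j$ gives $T_0w=w$.

Conversely, suppose that $T_0w=w$.

*Step 1: concavity.* By iteration, for every $n$,

$$
w(t)=\sup\Big\{\sum_{|v|=n}w(a_vu_v):\ u_v\ge0,\ \sum_{|v|=n}u_v\le t\Big\}.
$$

Let $(u_v)$ and $(u_v')$ be admissible for $t$ and $t'$, and let $\alpha\in(0,1)$. Over $z_v\in[0,1]$, maximize

$$
\sum_v\{z_vw(a_vu_v)+(1-z_v)w(a_vu_v')\}
$$

subject to $\sum_v\{z_vu_v+(1-z_v)u_v'\}\le\alpha t+(1-\alpha)t'$. The point $z\equiv\alpha$ is feasible. The maximum is attained at a vertex, and a vertex has at most one fractional coordinate.

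Allocate $u_v$ where $z_v=1$, $u_v'$ where $z_v=0$, and zero at the fractional coordinate. This allocation is admissible for $\alpha t+(1-\alpha)t'$, and it loses at most $w(\bar a^n\max(t,t'))$. Taking suprema over $(u_v)$ and $(u'_v)$, and then letting $n\to\infty$, proves concavity. Together with $w(0+)=0$, this gives continuity.

*Step 2: scaling.* Put $W(\lambda)=\sup_{t\ge0}\{w(t)-\lambda t\}\ge0$ for $\lambda>0$. The equation $T_0w=w$ gives

$$
W(\lambda)=\sum_jW(\lambda/a_j).
$$

By concavity of $w$, the function $W$ is finite for large $\lambda$, and by the last equation it is then finite everywhere. It is non-increasing and convex, hence continuous. With $\ell_j=\log(1/a_j)$, the function $\Phi(x)=e^{\kappa x}W(e^x)$ satisfies

$$
\Phi(x)=\sum_j a_j^\kappa\,\Phi(x+\ell_j).
$$

Let $\ell=\max_j\ell_j$. For $x<y$, iterating until the argument first reaches or passes $y$ expresses $\Phi(x)$ as an average of values of $\Phi$ on $[y,y+\ell]$. Taking $y=0$ shows that $\Phi$ is bounded on $(-\infty,0)$. Taking $x=0$ and using that $W$ is non-increasing gives $\Phi(0)\ge e^{-\kappa\ell}\Phi(y+\ell)$ for $y>0$. Thus $\Phi$ is bounded.

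The Choquet–Deny theorem states that a bounded continuous solution of $\Phi(x)=\int\Phi(x+y)\,\nu(dy)$, where $\nu$ is a probability measure on $\mathbb R$, has every point of the support of $\nu$ as a period. Therefore $W(\lambda/a_j)=a_j^\kappa W(\lambda)$. Since $w$ is concave and non-decreasing, $w(t)=\inf_{\lambda>0}\{W(\lambda)+\lambda t\}$ for $t>0$, and so

$$
w(r_jt)=\inf_{\lambda>0}\{W(\lambda/a_j)+\lambda a_j^\kappa t\}=a_j^\kappa w(t). \qquad ∎
$$

### A.3. Counting words

**Lemma 5.** *There is $C$ such that $\sum_{v:\,1/a_v\le x}1/a_v\le Cx^{1+\kappa}$ for all $x>0$. If $p\ge2$, then in addition:*

*(a) every set $A$ of words with $\sum_{v\in A}1/a_v\le t$ has at most $Ct^\theta$ elements;*

*(b) if $v_1,v_2,\dots$ lists the words in decreasing order of $a_v$, then $\sum_{k\le n}1/a_{v_k}\le Cn^{1/\theta}$.*

*Proof.* Put $\Lambda=1/\underline a$ and $G_k=\{v:\Lambda^k\le1/a_v<\Lambda^{k+1}\}$ for $k\ge0$. Draw an infinite word with independent letters of probabilities $a_j^\kappa$. The number of its prefixes in $G_k$ is at least one and at most a constant, and its expectation is $\sum_{v\in G_k}a_v^\kappa$. Hence $\#G_k\asymp\Lambda^{k\kappa}$, which gives the first claim.

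If $p\ge2$, then $\kappa>0$ and $\#\{v:1/a_v\le x\}\asymp x^\kappa$ for $x\ge1$. In (a) we obtain $\#A\le Cx^\kappa+t/x$, and we choose $x=t^{1-\theta}$. For (b), we obtain $1/a_{v_n}\le Cn^{1/\kappa}$, and $1+1/\kappa=1/\theta$. ∎

### A.4. Proof of Lemma 3

If $p=1$, then $I<\infty$ if and only if $h\equiv0$ on $[0,\infty)$, in which case $V\equiv0$. Otherwise clearly $V(t)\to\infty$.

Let $p\ge2$ and $y_i=2^{-i\theta}h(2^i)$ for $i\ge0$. By monotonicity, $I<\infty$ if and only if $\sum_i y_i^{1+\kappa}<\infty$.

Suppose that this sum is finite. Then $h(t)=o(t^\theta)$. Given an admissible family in (3), put $A_i=\{v\in A:2^{i-1}\le c_v<2^i\}$ and $t_i=\sum_{v\in A_i}c_v/a_v$. Lemma 5(a) gives $\#A_i\le C(2^{-i}t_i)^\theta$. By Hölder's inequality,

$$
\sum_{v\in A}h(c_v)\le C\sum_i y_it_i^\theta\le C\Big(\sum_i y_i^{1+\kappa}\Big)^{1-\theta}t^\theta .
$$

Suppose now that the sum is infinite. Put $d_0=h(1)$, $d_i=h(2^i)-h(2^{i-1})$ and $z_i=2^{-i\theta}d_i$. Since $y_i=\sum_{l\le i}2^{-(i-l)\theta}z_l$, Young's inequality shows that $S_n=\sum_{i\le n}z_i^{1+\kappa}\to\infty$. Fix a large $n$. With $C$ from Lemma 5(b), put

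$$
n_i=\Big\lfloor\Big(\frac{z_i^{1+\kappa}\,t}{C\,2^iS_n}\Big)^{\theta}\Big\rfloor,\qquad 0\le i\le n.
$$

For $k\le\max_i n_i$, assign to the word $v_k$ the amount $\max\{2^i:n_i\ge k\}$. The total cost in (3) is at most $\sum_i2^iCn_i^{1/\theta}\le t$, and the total value is at least $\sum_i n_id_i$. Hence $\liminf V(t)/t^\theta\ge C^{-\theta}S_n^{1-\theta}$. Let $n\to\infty$. ∎

## Appendix B. Proof of Lemma 4

The function $Q_L\circ F_Y$ is non-decreasing and maps $q(t)$ to $t$. Thus $m_j^*(v)<t$ implies $s_j(v)<q(t)$, and $m_j^*(v)>t$ implies $s_j(v)>q(t)$. Moreover, $m_j^*$ is bounded above on left half-lines.

Assumption 1 gives $m_j^*(v)\le a_jv^++C(1+v^+)^\beta$ for all $v$, and $m_j^*(v)\ge a_jv-Cv^\beta$ for large $v$. The last bound is eventually increasing. Let $e(t)=K_0t^\beta$ with $K_0$ large. For all large $t$ and all $u\in[0,2t]$ it follows that

$$
\bar s_j(u)\le q\big(a_j(u+e(t))\big),\qquad \underline s_j(u+e(t))\ge q(a_ju).
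$$

If only $m_j^*(t)/t\to a_j$, the same inequalities hold with $e(t)=\delta't$, for any $\delta'>0$.

The variable $Y+\mu$ has the law of $q_\varepsilon(E_0)+\sum_js_j(E_j)$. Lemma 1 with $d=p+1$ yields, for large $t$,

$$
q(t)+\mu\le Tq\big(t+d\log t+pe(t)\big),\qquad Tq(t)\le q\big(t+pe(t)+d\big)+\mu .
$$

This proves all claims for large $t$. Since $q(t)\to\infty$, enlarging $K$ extends (6) to all $t\ge1$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

The following lemma is also used in the proof of Theorem 1.

**Lemma 6.** *Let $p\ge2$. Suppose that $m_j^*(t)/t\to a_j\in(0,1)$ for every $j$ and that the noise is negligible. Every sequence $t_n\to\infty$ has a subsequence along which $w_n(x)=q(t_nx)/q(t_n)$ converges locally uniformly to some $w\in\mathcal W$ with $w(1)=1$.*

*Proof.* Choose $\delta>0$ with $\alpha=(1+\delta)\bar a<1$. By Lemma 4 and negligibility, $q(t)+\mu\le(p+1)q(\alpha t)$ for large $t$. Hence $(w_n(x))$ is bounded for every $x\ge0$. By Helly's selection theorem, a subsequence converges pointwise to a non-decreasing function $w\ge0$ with $w(0)=0$ and $w(1)=1$.

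Lemma 4 also gives $p\,q(\underline a t/p)\le Tq(t)\le q(2t)+\mu$ for large $t$. Thus $p\,w(0+)\le w(0+)$, so $w(0+)=0$. Negligibility now implies $h(t_nx)/q(t_n)\to0$ for every $x$.

Let $0<x<y$. Passing to the limit in (6) for each fixed allocation gives $T_0w(x)\le w(y)$.

Next, apply (5) at $t_nx$ with $(1+\delta)x<y$. Choose allocations that come within $1$ of the supremum, and divide them by $t_n$. Along a further subsequence they converge to some $(u_0,\dots,u_p)$ with $\sum_ju_j<y$. By monotonicity, $w(x)\le\sum_{j\ge1}w(a_j(u_j+\eta))$ for every $\eta>0$. Hence $w(x)\le T_0w(y)$.

The left-continuous version $w_-(x)=\sup_{0<\lambda<1}w(\lambda x)$ therefore satisfies

$$
T_0w_-(x)=\sup_{0<\lambda<1}T_0w(\lambda x)=w_-(x).
$$

By Lemma 2, $w_-\in\mathcal W$. In particular $w_-$ is continuous, so $w=w_-$. Pointwise convergence of monotone functions to a continuous limit is locally uniform. ∎

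*Proof of Theorem 3.* (a) For non-lattice slopes, the only possible limit in Lemma 6 is $x^\theta$. Hence $q\in RV(\theta)$. For every small $\delta>0$ and all large $t$,

$$
q((a_j-\delta)t)\le s_j(t)\le q((a_j+\delta)t). \tag{9}
$$

Since $f_j(x)=s_j(x^*)-\mu_j$ for large $x$, the claim on $f_j$ follows.

(b) Both monotone envelopes of $s_j$ are equivalent to $c_jg$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.3). By monotonicity, $\bar s_j(tx)/g(t)\to c_jx^\zeta$ uniformly for $x\in[0,2]$. Lemma 1 and Hölder's inequality give

$$
\frac{q(t)}{g(t)}\to\max\Big\{\sum_jc_jx_j^\zeta:\ x_j\ge0,\ \sum_jx_j\le1\Big\}=\Big(\sum_jc_j^{1/(1-\zeta)}\Big)^{1-\zeta}=:c .
$$

Thus $s_j(t)\sim q(a_jt)$ with $a_j=(c_j/c)^{1/\zeta}\in(0,1)$. As $q\in RV(\zeta)$ with $\zeta>0$, it follows that $m_j^*(t)/t\to a_j$ and that the noise is negligible. Finally, $\sum_ja_j^{\zeta/(1-\zeta)}=1$, so $\theta=\zeta$. ∎

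*Proof of Corollary 1.* The proofs of Lemmas 4 and 6 use only that the $\mu_j$ are constants, and not that they are medians. Apply them with Laplace predictors, $f_j=q_{Z_j}$, $\varepsilon=0$ and $\mu_j=0$. The hypothesis then reads $Q_L\circ F_Y\circ s_j(t)\sim a_jt$. We obtain $q\in RV(\theta)$. By inversion, $-\log\mathbb P(Y>y)$ is regularly varying with index $\tau=1/\theta$, and hence so is each $-\log\mathbb P(Z_j>y)$. Finally, $1/(\tau-1)=\kappa$. ∎

## Appendix D. Proof of Theorem 1

We iterate (5) and (6) along a tree. The difficulty is that the errors accumulate over an unbounded number of levels. To control them, put

$$
\rho=\bar a^{\,\beta-1}>1,\qquad D=\frac{K+1}{\rho-1},\qquad \phi_\pm(t)=t\pm Dt^\beta .
$$

Let $c,t_1,\dots,t_p\ge0$ and $u=c+\sum_jt_j/a_j$. We have $t_j^\beta/a_j\ge\rho(t_j/a_j)^\beta$, and $x\mapsto x^\beta$ is subadditive. Therefore

$$
c-\rho Dc^\beta+\sum_j\phi_-(t_j)/a_j\le u-\rho Du^\beta, \tag{10}
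$$

$$
c+\rho Dc^\beta+\sum_j\phi_+(t_j)/a_j\ge u+\rho Du^\beta. \tag{11}
$$

For a finite, non-empty, prefix-closed set $A$ of words, let $\partial A$ be the set of words $vj\notin A$ with $v\in A$. Then $\#\partial A=(p-1)\#A+1$.

### D.1. The upper bound in (7)

Take a nearly optimal allocation in (5), and give the noise coordinate any unused budget together with an extra $t^\beta$. For every large $t$ this yields $c\ge t^\beta$ and $t_1,\dots,t_p\ge0$ such that

$$
c+\sum_jt_j/a_j=t+(K+1)t^\beta,\qquad q(t)\le h(c)+\sum_jq(t_j)-\mu+1/t . \tag{12}
$$

Fix $\alpha\in(\bar a,1)$. Choose $t_0\ge1$ so large that, for $t>t_0$, (12) is available and implies $t_j\le\alpha t$.

Start from $t_\emptyset=t>t_0$. Whenever $t_v>t_0$, apply (12) to $t_v$ to obtain $c_v$ and $t_{v1},\dots,t_{vp}$. The words with $t_v>t_0$ form a finite prefix-closed set $A$, and

$$
q(t)\le\sum_{v\in A}h(c_v)+\sum_{v\in A}(1/t_v-\mu)+|q(t_0)|\,\#\partial A . \tag{13}
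$$

By (10) and the identity $K+1-\rho D=-D$, every $v\in A$ satisfies

$$
c_v-\rho Dc_v^\beta+\sum_j\phi_-(t_{vj})/a_j\le\phi_-(t_v).
$$

Divide by $a_v$ and sum over $A$. The interior terms cancel. On $\partial A$ we bound $\phi_-$ by its finite infimum. This gives

$$
\sum_{v\in A}\frac{c_v-\rho Dc_v^\beta-M}{a_v}\le t,\qquad M=\Big|\inf_{s\ge0}\phi_-(s)\Big|\sum_j\frac1{a_j}.
$$

The constants $D$ and $M$ do not depend on $t_0$, while $c_v\ge t_0^\beta$. For $t_0$ large enough, each numerator is therefore at least $c_v/(1+\delta)$. The family $(c_v)$ is then admissible for $V((1+\delta)t)$.

It remains to bound the last two terms in (13). If $p\ge2$, they are $O(\#A)=O(t^\theta)$ by Lemma 5(a). If $p=1$, then $\mu=0$, $\#\partial A=1$, and the $t_v>1$ decrease geometrically, so they are $O(1)$.

### D.2. The lower bound in (7)

We first show that there is $B>0$ with the following property. For any finite set $A$ and any $c_v\ge1$, if $t\ge\sum_{v\in A}(c_v+Bc_v^\beta)/a_v$, then

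$$
q(t)\ge\sum_{v\in A}h(c_v)-|\mu|\,\#A-|q(0)|\{(p-1)\#A+1\}. \tag{14}
$$

This is trivial for empty $A$. Moving an amount $c_v$ to a prefix of $v$ that is missing from $A$ lowers the cost. We may thus assume that $A$ is prefix-closed.

Put $t_v=0$ on $\partial A$. Working towards the root, define

$$
u_v=c_v+\sum_jt_{vj}/a_j,\qquad t_v=\psi(u_v),\qquad v\in A .
$$

By (6), $q(t_v)\ge h(c_v)+\sum_jq(t_{vj})-\mu$. Hence (14) holds with $t_\emptyset$ in place of $t$.

Since $K+D<\rho D$, there is $B_0\ge0$ such that $\phi_+(\psi(u))\le u+\rho Du^\beta+B_0$ for all $u\ge1$. With $B=\rho D+B_0$, inequality (11) gives

$$
\phi_+(t_v)\le c_v+Bc_v^\beta+\sum_j\phi_+(t_{vj})/a_j .
$$

Dividing by $a_v$ and summing over $A$ yields $t_\emptyset\le\phi_+(t_\emptyset)\le t$. This proves (14).

Now take a family that is admissible for $V(t)$, with $t\ge1$. For constants $c_0\ge1$ and $\eta>0$, delete all words with $c_v\le c_0$ and $1/a_v>\eta t^{1-\theta}$. There are at most $t^\theta/\eta$ of them, so the value decreases by at most $h(c_0)t^\theta/\eta$. By Lemma 5, the remaining words satisfy

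$$
\sum_vc_v^\beta/a_v\le c_0^{\beta-1}t+Cc_0^\beta\eta^{1+\kappa}t .
$$

Choose first $c_0$ and then $\eta$ so that this is at most $\delta t/B$. Then (14) applies at $(1+\delta)t$. Its error terms are $O(t^\theta)$, by Lemma 5(a) if $p\ge2$ and because $\mu=0$ if $p=1$. Thus $q((1+\delta)t)\ge V(t)-Ct^\theta$, which completes the proof of (7).

### D.3. The case $I=\infty$

Lemma 3 and (7) give $q\simeq V$, and (9) gives the claim on $f_j$. If $p=1$ and $I<\infty$, then Lemma 3 and (7) would make $q$ bounded, contrary to the infinite endpoint of $Y$. Hence $p=1$ always falls under (i).

### D.4. The case $I<\infty$

Here $p\ge2$, and $q(t)=O(t^\theta)$ by Lemma 3 and (7). Put

$$
L(t)=t^{-\theta}\{q(t)-\mu/(p-1)\},\qquad t'=t-Kt^\beta .
$$

For large $t$, the function $L$ is positive and bounded, and $\psi(t')\le t$. Apply (6) at $t'$ with the allocation $u_0=0$, $u_j=a_j^\kappa t'$. This gives $q(t)+\mu\ge\sum_jq(r_jt')$, and therefore

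$$
L(t)\ge(t'/t)^\theta\sum_ja_j^\kappa L(r_jt')\ge(t'/t)\min_jL(r_jt').
$$

Let $\Gamma$ be the closed multiplicative subgroup of $(0,\infty)$ generated by the $r_j$. Let $s$ be large and $t>s$. Repeatedly replace $t$ by the minimizing point $r_jt'$, and stop at the first point $\tilde t\le s$. The visited points decrease geometrically, so the product $\Pi$ of the factors $t'/t$ lies in $[1-Cs^{\beta-1},1]$. We obtain

$$
L(t)\ge\Pi L(\tilde t),\qquad \tilde t\in[s\min_jr_j/2,\ s],\qquad \tilde t/(\Pi t)\in\Gamma . \tag{15}
$$

For fixed $s$, this shows that $\liminf L(t)>0$. Since $h(t)=o(t^\theta)$, the noise is negligible and Lemma 6 applies.

Every $w\in\mathcal W$ satisfies $w(\gamma)=\gamma^\theta w(1)$ for $\gamma\in\Gamma$. By Lemma 6, it follows that $L(x_ns_n)/L(s_n)\to1$ whenever $s_n\to\infty$ and $x_n\to\gamma\in\Gamma$. If $t/s\in\Gamma$, then by (15) the ratio $\tilde t/s$ stays in a compact subset of $(0,\infty)$, and all its limit points as $s\to\infty$ lie in $\Gamma$. Consequently,

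$$
\inf\{L(t):t>s,\ t/s\in\Gamma\}\ge(1-o(1))L(s),\qquad s\to\infty .
$$

For each $x>0$, the lower limit of $L(\gamma x)$ as $\gamma\to\infty$ in $\Gamma$ is thus at least its upper limit. Hence $q(\gamma x)/\gamma^\theta$ converges to some $w(x)\in(0,\infty)$. By Lemma 6, $w\in\mathcal W$ and the convergence is locally uniform.

Every large $t$ can be written as $\gamma x$ with $\gamma\in\Gamma$ and $x\in[r_1,1]$. Therefore $q(t)\sim\gamma^\theta w(x)=w(t)$. The claim on $f_j$ follows from (9). For non-lattice slopes $w(t)=ct^\theta$, and inversion gives the tail of $Y$. ∎

## Appendix E. Proof of Theorem 2

Put $\varphi_j(t)=a_jt+b_jt^{\beta_j}$. Choose $t_0>0$ such that, on $[t_0,\infty)$, each $\varphi_j$ is positive, strictly increasing and at most $t-\log(2p)$. Define $\Psi_j$ on $[0,1]$ by $\Psi_j(0)=0$ and

$$
\Psi_j\{\bar F_L(\varphi_j(t))\}=\bar F_L(t),\qquad t\ge t_0,
$$

with the constant value $\bar F_L(t_0)$ for larger arguments. Each $\Psi_j$ is continuous and non-decreasing, and $\Psi_j(z)\le z/(2p)$.

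We first construct a dominating law. Keep each vertex of the $p$-ary tree independently with probability $1/(2p)$. Let $\bar S$ be the sum of independent copies of $\varepsilon^+$ over the kept cluster of the root, with $\bar S=0$ if the root is not kept. The cluster is subcritical, so $\bar S$ is finite almost surely. For independent copies $\bar S_j$ and $s\ge0$,

$$
\mathbb P(\bar S>s)=\frac1{2p}\,\mathbb P\Big(\varepsilon^++\sum_j\bar S_j>s\Big).
$$

Let $\mathcal K$ be the set of $p$-tuples of laws on $[0,\infty)$ that are stochastically dominated by $\bar S$. It is non-empty, convex and weakly compact.

Given $\nu\in\mathcal K$, take independent $S_j\sim\nu_j$, independent of $\varepsilon$. Put $Y=\varepsilon+\sum_jS_j$, and let $\mu_j\ge0$ be the median of $Y-S_j$. Define laws $\nu_j'$ on $[0,\infty)$ by

$$
\nu_j'(s,\infty)=\Psi_j\{\mathbb P(Y>s+\mu_j)\},\qquad s\ge0 .
$$

Then $\nu_j'(s,\infty)\le\mathbb P(Y>s)/(2p)\le\mathbb P(\bar S>s)$, so $\nu'\in\mathcal K$. The variables $Y$ and $Y-S_j$ have continuous, strictly increasing distribution functions. Under weak convergence of $\nu$, these functions converge uniformly and the medians converge. Thus $\nu\mapsto\nu'$ is continuous.

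By the Schauder–Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point. Let $\nu$ be such a point, and put $f_j=Q_{S_j}\circ F_{X_j}$, with $Q_{S_j}(0)=0$. Then $f_j(X_j)\sim\nu_j$.

The function $s\mapsto\nu_j(s,\infty)$ is continuous and positive on $[0,\infty)$. For large $t$, the point $s=f_j(q_{X_j}(t))$ therefore satisfies $\Psi_j\{\mathbb P(Y>s+\mu_j)\}=\bar F_L(t)$. By the definition of $\Psi_j$, this means $\mathbb P(Y>s+\mu_j)=\bar F_L(\varphi_j(t))$, that is, $m_j^*(t)=\varphi_j(t)$. ∎

## Appendix F. Proofs for Sections 4 and 5

### F.1. Proof of Proposition 1

In each case $\liminf h(t)/t^\theta>0$, so $I=\infty$. The claimed equivalents are regularly varying. By Theorem 1, it is enough to evaluate $V$.

(a), (b) Write $c_v=a_vx_vt$ with $\sum_vx_v\le1$, and fix $\zeta'\in(\theta,\min(\zeta,1))$. Potter's bounds give $h(c)\le Ch(t)(c/t)^{\zeta'}$ for $1\le c\le t$ and large $t$. By Hölder's inequality, the words outside a finite set $A_0$ contribute at most

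$$
Ch(t)\Big(\sum_{v\notin A_0}a_v^{\zeta'/(1-\zeta')}\Big)^{1-\zeta'} .
$$

For $k>\kappa$ we have $\sum_va_v^k=(1-\sum_ja_j^k)^{-1}<\infty$. The contribution is thus an arbitrarily small multiple of $h(t)$ when $A_0$ is large.

On $A_0$ we use that $h(xt)/h(t)\to x^\zeta$ uniformly on $[0,1]$. The constraint $c_v\ge1$ holds eventually for fixed positive $x_v$. Hence $V(t)/h(t)$ converges to the supremum of $\sum_v(a_vx_v)^\zeta$ over $\sum_vx_v\le1$. This supremum is $(\sum_va_v^{\zeta/(1-\zeta)})^{1-\zeta}$ if $\zeta<1$, and it is $1$ if $\zeta\ge1$.

(c) The sum $U(x)=\sum_{v:\,1/a_v\le x}a_v^\kappa$ is the renewal function, evaluated at $\log x$, of a random walk with steps $\log(1/a_j)$ taken with probabilities $a_j^\kappa$. The elementary renewal theorem gives $U(x)\sim\log x/H$.

Take an admissible family in (3). If $1/a_v>t^{1-\theta}$, then $a_v^\kappa\le1/(ta_v)$. Hence $\sum_{v\in A}a_v^\kappa\le U(t^{1-\theta})+1$. For $\eta\in(0,1)$ we have $h(c)\le(1+\eta)\sigma c^\theta+C$. Hölder's inequality and Lemma 5(a) give

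$$
V(t)\le(1+\eta)\sigma t^\theta\{U(t^{1-\theta})+1\}^{1-\theta}+Ct^\theta .
$$

For the lower bound, put $x=t^{(1-\theta)(1-\eta)}$, and take $c_v=ta_v^{1+\kappa}/U(x)$ for all words with $1/a_v\le x$. The cost is $t$, and $c_v\ge t^\eta/U(x)\to\infty$. The value is therefore $(1+o(1))\sigma t^\theta U(x)^{1-\theta}$. Let $\eta\to0$. ∎

### F.2. Proof of Proposition 2

Standard normal tail bounds give $h(t)\le\sigma\sqrt{2t}$ for $t\ge0$, and

$$
h(t)=\sigma\sqrt{2t}+O(t^{-1/2}\log t),\qquad \sqrt{2x^*}=x+o(1).
$$

The three cases correspond to $\theta<1/2$, $\theta=1/2$ and $\theta>1/2$. They follow from Proposition 1(a), Proposition 1(c) and Theorem 1(ii), respectively.

For (8), put $k=\sigma\sqrt{2/(1-a)}$ and $R(t)=q(t)-k\sqrt t$. By the Cauchy–Schwarz inequality, $h(u_0)+k\sqrt{au_1}\le k\sqrt{u_0+u_1}$. For $\alpha\in(a,1)$ and large $t$, inequality (5) thus gives

$$
R(t)\le\sup_{0\le s\le\alpha t}R(s)+Ct^{\beta-1/2}.
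$$

Inequality (6) at $t'=t-Kt^\beta$, with $u_0=(1-a)t'$ and $u_1=at'$, gives

$$
R(t)\ge R(a^2t')-Ct^{\beta-1/2}.
$$

Since $\beta<1/2$, the errors have bounded sums along geometrically decreasing sequences that stay above $1$. Hence $R$ is bounded. Finally, $f(x)$ lies between the two values $q(ax^*\pm C(x^*)^\beta)$, and both equal $k\sqrt{ax^*}+O(1)$. ∎

### F.3. Proof of Corollary 2

By Theorem 1(ii) or Proposition 1(a), there is $c>0$ with $q(t)\sim ct^\xi$ and $m_j(x)\sim c(a_jx^*)^\xi$. This gives the first claim.

For the second, choose $\delta>0$ with $1+2\delta<\lambda a_j$, and let $y\in\{1,1+\delta,1+2\delta\}$. For large $u$ there is $x^*\in[u,\lambda u]$ with $a_jx^*+b(x^*)^{\beta_0}=yu$. At this point $m_j(x)\sim y^\xi q(u)$.

If the relative error vanished along a sequence of thresholds, then $\tilde q_u(yu)/q(u)\to y^\xi$ for these three values of $y$. This is impossible, because $\tilde q_u$ is convex on $[u,\infty)$ and $y\mapsto y^\xi$ is strictly concave. ∎
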